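# ATTAINABLE FIXED-POINT PROFILES AND A SHARP ACCURACY THRESHOLD FOR SPARSE BAYESIAN LEARNING WITH VERY SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent large-system theory assigns one coordinate law and one closure to all fixed points of Sparse Bayesian Learning. We determine how far such a description can extend as the signal grows relative to the algorithmic noise level $\sigma$. The design is Gaussian with $m/n\to\delta\in(0,1)$, $\sigma$ is not learned, and the true noise level is $O(\sigma)$. The signal is any deterministic vector with at most $m^{1-\alpha}$ nonzeros and norm at most $\sigma m/\log m$. With high probability, every fixed point is either accurate or obeys three constraints: a linear balance, an activation bound, and an entropy bound. Conversely, subject to strict forms of these constraints, one can prescribe the leave-one-out statistics of $m^{1-\alpha}$ coordinates, the resolvent trace, and the error exponent, and a local maximizer of the evidence realizes them. It follows that inaccurate fixed points appear when an explicit functional of the signal crosses one.

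***Index Terms*—** Sparse Bayesian Learning, fixed points, spurious local maxima, sparse approximation, large-system limit

## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) fits one prior variance per coordinate by maximizing a nonconcave evidence [3, 4, 5]. Xiao and Slock [1] propose a description of all its fixed points under Gaussian designs and deterministic heterogeneous signals. In it, each leave-one-out statistic is Gaussian, and three self-averaging scalars determine error and detection. They leave uniqueness open. Their sequel [2] corrects the law for the reoptimization of the hyperparameters, assuming bounded signal entries and a selected regular branch. Neither paper determines which fixed points exist.

Earlier landscape results show that local maximizers are sparse [5], and that the noiseless problem has a unique one if the nonzero magnitudes are sufficiently separated [6]. For separable nonconvex penalties, Loh and Wainwright [8] show that all stationary points in a suitable $\ell_1$ ball are accurate, and Zhang, Wainwright and Jordan [9] construct bad local optima for special designs. Fitting a random vector by a subset of Gaussian columns was studied by the replica method in [10], and volume bounds appear in [11]. To our knowledge, no published result describes the inaccurate fixed points of SBL under Gaussian designs or locates their onset.

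We prove three results under the assumptions in the abstract:

1. constraints that hold simultaneously at all fixed points (Theorem 1);
2. a construction of local maximizers with any prescribed coordinate profile that meets strict forms of these constraints (Theorem 2);
3. a threshold, with exact constant, for the existence of inaccurate fixed points (Theorem 3).

Below the threshold, and for small enough true noise, the fixed point is unique and follows the law of [1]. Above it, that law fails at some local maximizers.

## 2. MODEL AND FIXED-POINT CONDITIONS

We observe $y=Ax+v$. The matrix $A=[a_1,\dots,a_n]$ has i.i.d. $\mathcal N(0,1/m)$ entries, $v\sim\mathcal N(0,\sigma_g^2I_m)$ is independent of $A$, and $x$ is deterministic. For $\gamma\ge0$ and $\Gamma=\mathrm{diag}(\gamma)$, let

$$Q=(\sigma^2I+A\Gamma A^\top)^{-1},\qquad \mu=\Gamma A^\top Qy,\qquad \mathcal L(\gamma)=-\log\det Q+y^\top Qy .$$

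Maximizing the evidence means minimizing $\mathcal L$. Let $Q_{-i}$ be $Q$ with $\gamma_i$ set to zero, and put $s_i=a_i^\top Q_{-i}a_i$ and $r_i=a_i^\top Q_{-i}y$. Then

$$q_i\triangleq a_i^\top Qa_i=\frac{s_i}{1+\gamma_is_i},\qquad c_i\triangleq a_i^\top Qy=\frac{r_i}{1+\gamma_is_i},\qquad \partial_i\mathcal L=q_i-c_i^2 .$$

A *fixed point* is a solution of the coordinate identities $\gamma_i=(r_i^2-s_i)_+/s_i^2$ of [1, 4]. Equivalently,

$$c_i^2\le q_i\ \text{ for all } i,\quad\text{with equality if }\gamma_i>0. \tag{1}$$

Every local maximizer of the evidence satisfies (1), and every solution of (1) is fixed by EM. At a pruned coordinate ($\gamma_i=0$) we have $c_i=r_i$.

### 2.1. Two global parameters and a roadmap

With $\eta=m^{-1}\mathrm{tr}\,Q$ and $B=m^{-1}\|Qy\|^2$, the law of [1] reads

$$s_i\approx\eta,\qquad r_i/s_i\approx x_i+\mathcal N(0,B/\eta^2). \tag{2}$$

We describe a fixed point by the two numbers $\lambda,\rho$ defined by

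$$\eta=\frac{\lambda}{\sigma^2\log m},\qquad \|\mu-x\|=\sigma m^{1/2+\rho}.$$

The aspect ratio enters through

$$\mathsf h\triangleq\lim\frac1m\log\binom nm=-\log\delta-\frac{1-\delta}{\delta}\log(1-\delta).$$

Sec. 3 derives the constraints. Sec. 4 builds sparse fits, Sec. 5 turns them into local maximizers, and Sec. 6 gives the threshold and examples.

### 2.2. Regime and scope

Let $S_0=\mathrm{supp}\,x$ and $k=|S_0|$. Throughout, for a fixed $\alpha\in(0,1)$,

$$m/n\to\delta\in(0,1),\qquad k\le m^{1-\alpha},\qquad \sigma_g=O(\sigma). \tag{A}$$

This allows both matched noise and noiseless data. Where stated, we also assume

$$\|x\|\le\sigma m/\log m. \tag{B}$$

The closure in [1] assumes $\|x\|=O(\sigma\sqrt m)$. Our examples have larger norm. They limit how far that range can be extended, and they do not contradict [2].

The norm $\|\cdot\|$ is Euclidean, $V_W$ is the column span of $A_W$, and $\nu$ is standard Gaussian measure. "W.h.p." means with probability tending to one. Constants $C$ may change from line to line, and $o(1)$ terms are uniform over fixed points. All proofs rescale to $\sigma=1$.

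We use standard Gaussian concentration and random matrix bounds [15, 16]. We also use the following consequence of [14, Prop. A.3]. If $G$ is $m\times(m-\ell)$ with i.i.d. $\mathcal N(0,1/m)$ entries and $1\le\ell\le m-2$, then its least singular value satisfies

$$\Pr(s_{\min}(G)\le t)\le(emt/\ell)^{\ell}. \tag{3}$$

## 3. CONSTRAINTS AT ALL FIXED POINTS

### 3.1. Exact identities and uniform estimates

Put $u=Qy=y-A\mu$ and $p_i=\gamma_iq_i\in[0,1)$. For every $\gamma$,

$$\textstyle\sum_ip_i=m-\mathrm{tr}\,Q. \tag{4}$$

At a fixed point, $c_i\mu_i=p_i$ and $\mu_i^2=\gamma_ip_i$. Expanding $u^\top y$ in two ways then gives

$$\textstyle\|u\|^2+\sum_ip_i=c^\top x+u^\top v. \tag{5}$$

Let $K=\lceil\log^4m\rceil$.

**Lemma 1** (Uniform estimates). *W.h.p. the following hold.*

*(a) $\|A\|\le C$, $AA^\top\succeq I/C$, $\frac12\le\|a_i\|\le2$ for all $i$, and $\|v\|\le2\sigma_g\sqrt m$.*

*(b) If $|W|=m-\ell$ and $1\le\ell\le m-2$, then $s_{\min}(A_W)\ge\frac{\ell}{em}\big[m^2\binom n{m-\ell}\big]^{-1/\ell}$.*

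*(c) For all sets $H$ and integers $1\le t\le K$,*

$$\mathrm{tr}(I+tA_HA_H^\top)^{-1}\le(m-|H|)_++3m/\sqrt t .$$

*(d) For all $\gamma\ge0$ and $T\subset S_0$,*

$$\textstyle\sum_{j\in T}|x_j|\sqrt{q_j}\le\|x_T\|_1\big(\sqrt\eta+C/\log m\big)+C\|x_T\|\sqrt{\log m}.$$

*Proof.* Part (a) is standard, and (b) follows from (3) and a union bound.

For (c), we may assume $t>9$. Let $j=\lceil m/\sqrt t\rceil+1$. If $|H|\le m-j$, the trace equals $m-|H|+\mathrm{tr}(I+tA_H^\top A_H)^{-1}$. By the inverse Wishart mean, the last term has expectation at most $m|H|/(t(m-|H|-1))\le m/\sqrt t$. For larger $H$, pass to a subset of size $m-j$. In both cases the mean is at most $(m-|H|)_++2m/\sqrt t+2$. The trace is a $\sqrt t$-Lipschitz function of $\sqrt mA$ in Frobenius norm. Its deviation is therefore at most $C\sqrt{tm}=o(m/\sqrt t)$, simultaneously for all $H$ and $t$.

For (d), first take $\tilde\gamma\in(m^{-1}\mathbb Z\cap[0,K^2])^n$ vanishing on $S_0$. Given $A_{S_0^c}$, the sum $\sum_T|x_j|\|\tilde Q^{1/2}a_j\|$ has mean at most $\|x_T\|_1\sqrt{\tilde\eta}$ and is $\|x_T\|$-Lipschitz in $A_T$. There are $e^{O(m\log m)}$ pairs $(\tilde\gamma,T)$, so w.h.p. all deviations are at most $C\|x_T\|\sqrt{\log m}$.

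For general $\gamma$, obtain $\tilde\gamma$ by capping at $K^2$, rounding down, and zeroing $S_0$. Then $Q\preceq\tilde Q$, and it remains to show $\mathrm{tr}\,\tilde Q-\mathrm{tr}\,Q\le Cm/\sqrt K$. Rounding and zeroing add at most $C+k$ to the trace.

Mark the capped quantities by a hat, and let $H=\{i:\gamma_i\ge K\}$ and $D_H=(I+KA_HA_H^\top)^{-1}$. If $|H|>m$, then $\hat Q\preceq D_H$ and (c) suffices. Otherwise note that $\hat p_i\ge p_i$ at uncapped coordinates. At a capped coordinate, $\hat Q_{-i}\succeq D_{H\setminus i}/(CK)$, so

$$1-\hat p_i=\frac1{1+K^2\hat s_i}\le\frac{C}{1+Ka_i^\top D_{H\setminus i}a_i}.$$

By (4) applied to $D_H$, the right side sums over $H$ to $C(\mathrm{tr}\,D_H-m+|H|)\le Cm/\sqrt K$. Applying (4) to $Q$ and $\hat Q$ finishes the proof. □

### 3.2. Accurate and saturated fixed points

The *missed set* of a fixed point is $T=\{j:|\mu_j|<|x_j|/2\}$. It satisfies $\|x_T\|\le2\|\mu-x\|$.

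**Theorem 1** (Dichotomy). *Assume (A) and (B). W.h.p. every fixed point is either* accurate*, meaning*

$$\|\mu-x\|^2\le C(k\sigma^2+m\sigma_g^2),$$

*or* saturated*, meaning that $\rho\ge\alpha/2-o(1)$ and*

$$\sum_{j\in T}x_jc_j=(1+o(1))m, \tag{6}$$

$$\sum_{j\in T}|x_j|\Big(|c_j|-\sqrt\eta-\frac{C}{\sigma\log m}\Big)_+=o(m), \tag{7}$$

$$\lambda\le\mathsf h/\rho+o(1). \tag{8}$$

*Proof.* Work on the event of Lemma 1. Put $f=x-\mu$, so that $Af=u-v$. By (1), $|c_i|\le2$ and

$$\|u\|^2\le C\|c\|^2\le C\,\mathrm{tr}(A^\top QA)\le Cm\eta. \tag{9}$$

For $j\in S_0\setminus T$ we have $|x_jc_j|\le2p_j\le2$. Hence $c^\top x=\sum_Tx_jc_j+O(k)$.

*Case 1: $\|x_T\|_1\le m/\log m$.* Then $c^\top x=o(m)$, and (4), (5), (9) give $1-\eta\le C\sqrt\eta+o(1)$. So $\eta\ge\eta_0$ for a constant $\eta_0>0$.

Choose a constant integer $t$ with $3/\sqrt t\le\eta_0/2$, and let $W=\{i:\gamma_i\ge t\}\cup S_0$. Lemma 1(c) gives $m-|W|\ge\eta_0m/3$, and Lemma 1(a,b) gives $s_{\min}(A_W)\ge1/C$. Since $\|f_{W^c}\|^2\le t\sum_ip_i$,

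$$\textstyle\|f\|^2\le C(\|u\|^2+\sum_ip_i+\|v\|^2).$$

Also $c^\top x=\sum_{S_0}(p_j+c_jf_j)\le k+2\sqrt k\|f\|$. Substituting both bounds in (5) yields

$$\textstyle\|f\|^2+\|u\|^2+\sum_ip_i\le C(k+m\sigma_g^2). \tag{10}$$

*Case 2: $\|x_T\|_1>m/\log m$.* Then $\|f\|\ge\|x_T\|_1/(2\sqrt k)$, so $\rho\ge\alpha/2-o(1)$. Let $W=\{i:\gamma_i\ge K\}\cup S_0$. We have $\|f_{W^c}\|^2\le Km$, and hence $\|f_W\|\ge\|f\|/2$ and $\|A_Wf_W\|\le C\sqrt{Km}$. Thus $s_{\min}(A_W)\le C\sqrt K\,m^{-\rho}$.

Suppose $m-|W|\ge m/\log^2m$. Apply Lemma 1(b) to a superset of $W$ with $\ell=\min\{m-|W|,\lfloor m/\sqrt{\log m}\rfloor\}$. This gives

$$\ell\,(\rho\log m-O(\log\log m))\le(\mathsf h+o(1))m,$$

which forces $\ell=m-|W|$. In every case, therefore, $m-|W|\le(\mathsf h/\rho+o(1))m/\log m$, and Lemma 1(c) gives (8).

In particular $\eta=o(1)$, so (4), (5), (9) give (6). For (7), apply Lemma 1(d) to the indices with a positive summand and use (B). □

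The two alternatives are exclusive for large $m$, so (10) holds at every accurate fixed point. We call (6) the balance, (7) the activation bound, and (8) the entropy bound.

## 4. SPARSE FITS AT THE ENTROPY BOUND

To attain (8), we must fit a Gaussian vector with as few columns as counting allows. A direct second-moment bound gives success probability only $e^{-O(m/\log^2m)}$. We raise it to $1-o(1)$ with $o(m/\log m)$ extra columns. Combining a second moment with concentration goes back to Frieze [12], and Klartag and Regev [13] used hypercontractivity to sample small sets by random subspaces.

### 4.1. Signed sums hit small sets

Let $E$ be a Borel set with $p=\nu(E)\ge e^{-L}$. If $X,X'$ are standard Gaussian vectors with cross-covariance $tI$, hypercontractivity [17] gives

$$\Pr(X\in E,\ X'\in E)\le p^{2/(1+|t|)}\le p^2e^{2L|t|}. \tag{11}$$

Hölder's inequality, applied to the density of a shifted Gaussian, gives

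$$\nu(E+f)\le\nu(E)^{1/(1+\epsilon)}e^{\|f\|^2/(2\epsilon)}\qquad(\epsilon>0). \tag{12}$$

**Lemma 2** (Hitting lemma). *For each large $L$ there are $M\le CL$ positive numbers $t_1,\dots,t_M$ with two properties.*

*(a) If $E\subset\mathbb R^m$ has $\nu(E)\ge e^{-L}$ and $g_1,\dots,g_M$ are i.i.d. with law $\nu$, then some signed sum $\sum_j\pm t_jg_j$ lies in $E$ with probability $1-o(1)$ as $L\to\infty$, uniformly in $m$ and $E$.*

*(b) For every $\xi\in(0,1)$, at most $C(\xi L+L^{2/3})$ of the $t_j$ are at most $\xi/\sqrt L$.*

*Proof.* We first halve $L$. Let $C_1=10^5$, and let $G$ have $M_0=\lceil C_1L\rceil$ standard Gaussian columns. Let $\omega,\omega'$ be independent and uniform on $\{\pm M_0^{-1/2}\}^{M_0}$. Define

$$N(z)=\Pr\nolimits_\omega\Big(\tfrac14z+\tfrac{\sqrt{15}}4G\omega\in E\Big),\qquad Z(G)=\int N\,d\nu .$$

Then $\mathbb EZ=p$. Since $\mathbb Ee^{2L|\omega^\top\omega'|}\le2e^{2L/C_1}$, (11) gives

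$$\mathbb EZ^2\le2p^2e^{2L/C_1},\qquad \mathbb E\int N^2d\nu\le2p^2e^{L/8+2L/C_1}.$$

By Paley–Zygmund, $\Pr(Z\ge p/2)\ge e^{-2L/C_1}/8$. By Gaussian concentration, with probability at least $1-e^{-L/C_1}$, $G$ lies within Frobenius distance $4\sqrt{L/C_1}$ of some $G'$ with $Z(G')\ge p/2$.

For each $\omega$, the sets $4E-\sqrt{15}G\omega$ and $4E-\sqrt{15}G'\omega$ then differ by a shift of norm at most $16\sqrt{L/C_1}$. Applying (12) with $\epsilon=1/20$, and Jensen's inequality in $\omega$, we get

$$Z(G)\ge(p/2)^{1.05}e^{-2688L/C_1}\ge pe^{-L/10}.$$

By Markov's inequality, $\int N^2d\nu\le p^2e^{L/4}$ with probability at least $1-e^{-L/10}$. Cauchy–Schwarz now shows that $E_1=\{N>0\}$ has measure at least $e^{-L/2}$, with probability at least $1-2e^{-L/C_1}$.

Repeat with fresh columns and $L_i=2^{-i}L$, stopping at the first $J$ with $L_J\le L^{1/4}$. The failure probabilities sum to $o(1)$, and the last set has $\nu(E_J)\ge e^{-L_J}$. Take a final block $G_J$ of $\lceil L^{2/3}\rceil$ columns. By (11) and the second-moment inequality, some normalized sign vector $\omega$ has $G_J\omega\in E_J$ with probability at least $1/\mathbb Ee^{2L^{1/4}|\omega^\top\omega'|}=1-o(1)$.

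Unwinding gives $\frac{\sqrt{15}}4\sum_{i<J}4^{-i}G_i\omega_i+4^{-J}G_J\omega_J\in E$, which proves (a). Block $i<J$ has $O(2^{-i}L)$ coefficients, each at least $2^{-i}/(C\sqrt L)$. This proves (b). □

### 4.2. Fitting a Gaussian vector

**Lemma 3** (Sparse fit). *Fix $\lambda,\beta>0$ with $\lambda\beta<\mathsf h$, and $b\in(0,1/3]$. Let $F_0$ be a deterministic set of $n-o(n)$ indices, and let $z_0\sim\nu$ be independent of $A_{F_0}$. W.h.p. there is a vector $w$ supported in $F_0$ with*

$$\|w\|_0=m-(\lambda+o(1))\frac m{\log m},\qquad\|z_0-Aw\|\le m^{1/2-\beta},$$

*and all but $Cm^{1-b}$ of its nonzero entries exceed $m^{-b}$ in modulus.*

*Proof.* Put $\ell=\lfloor\lambda m/\log m\rfloor$, $L=m/\log^{3/2}m$, $t=1/\log m$, and $\varrho=tm^{1/2-\beta}$. Reserve $M\le CL=o(\ell)$ columns for Lemma 2. The other columns have $\mathcal N=e^{\mathsf hm+o(m)}$ subsets $S$ of size $m-\ell$.

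Let $E_S$ be the set of $z$ such that $\mathrm{dist}(z,V_S)\le\varrho$ and at most $4m^{1-b}$ entries of $A_S^\dagger z$ have modulus at most $m^{-b}$. Under $\nu$ the two conditions are independent. The first has probability between $\pi_0e^{-\varrho^2/2}$ and $\pi_0$, where

$$\pi_0=\frac{(\varrho^2/2)^{\ell/2}}{\Gamma(\ell/2+1)}=e^{-\lambda\beta m+o(m)}.$$

Here $\Gamma(\cdot)$ is the gamma function. W.h.p. every entry of $A_S^\dagger z$ has variance at least $\|a_i\|^{-2}\ge1/4$. The second condition then has probability at least $1/2$, by Markov's inequality. So $N=\sum_S1_{E_S}$ satisfies $\int N\,d\nu\ge\mathcal N\pi_0e^{-o(L)}$. Also $\mathcal N\pi_0\ge e^{\epsilon_1m}$ for some $\epsilon_1>0$.

For the second moment, drop the second condition and let $j=|S\setminus S'|$. If $\epsilon_2>0$ is small, each $S$ has at most $e^{\epsilon_1m}$ partners with $j\le\epsilon_2m$. These pairs contribute at most $\mathcal N^2\pi_0^2$.

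For $j>\epsilon_2m$, project onto $V_{S\cap S'}^\perp$, where $z$ has squared norm $Y\sim\chi^2_{\ell+j}$. Given $Y$, the two squared distances divided by $Y$ are independent $\mathrm{Beta}(\ell/2,j/2)$ variables. Their distribution function at $\xi$ is at most

$$\xi^{\ell/2}\,\frac{\Gamma((j+\ell)/2)}{\Gamma(\ell/2+1)\Gamma(j/2)}.$$

Since $\mathbb EY^{-\ell}=2^{-\ell}\Gamma((j-\ell)/2)/\Gamma((j+\ell)/2)$, the pair has probability at most

$$\pi_0^2\,\frac{\Gamma((j+\ell)/2)\,\Gamma((j-\ell)/2)}{\Gamma(j/2)^2}\le\pi_0^2e^{C\ell^2/m}.$$

The last step uses $(\log\Gamma)''(\xi)\le2/\xi$ for $\xi\ge1$. As $\ell^2/m=o(L)$, Markov's inequality and Cauchy–Schwarz show that w.h.p. $E=\bigcup_SE_S$ has measure $e^{-o(L)}$.

W.h.p. $t^2\|z_0\|^2=o(L)$, so (12) gives $\nu(E-tz_0)\ge e^{-L}$. Lemma 2, applied to the reserved columns, gives signs and a set $S$ with $z=tz_0+\sum_j\pm t_j\sqrt m\,a_j\in E_S$. Set $w_S=A_S^\dagger z/t$, and give the reserved columns the coefficients $\mp t_j\sqrt m/t$. Then $\|z_0-Aw\|\le\varrho/t$. The remaining claims follow from the definition of $E_S$ and Lemma 2(b). □

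## 5. LOCAL MAXIMIZERS WITH PRESCRIBED PROFILES

For a set $T$ with $x_T\ne0$, put $\theta_j=(1-x_j^2/\|x_T\|^2)^{1/2}$. The set may contain null coordinates. Assumption (B) is not needed in this section.

**Theorem 2** (Prescribed profiles). *Assume (A). Fix $\epsilon,\lambda_*,\rho_*>0$ with $\lambda_*\rho_*<\mathsf h$, and put $\eta_*=\lambda_*/(\sigma^2\log m)$. Let $T$ and $r^*\in\mathbb R^T$ be deterministic, with $|T|\le m^{1-\alpha}$, $\|x_T\|\le\sigma m^{1/2+\rho_*}$, and*

$$\sum_{j\in T}x_jr_j^*=m,\qquad|r_j^*|\le(1-\epsilon)\theta_j\sqrt{\eta_*}\quad(j\in T). \tag{13}$$

*W.h.p. the evidence has a local maximizer on $\mathbb R_+^n$ with*

$$\gamma_T=0,\qquad\max_{j\in T}|r_j-r_j^*|=o(\sqrt{\eta_*}),\qquad(\lambda,\rho)=(\lambda_*,\rho_*)+o(1),\qquad B/\eta^2=o(\sigma^2).$$

*Its error on $S_0\setminus T$ has norm at most $\sigma m^{1/2+o(1)}$.*

*Proof.* **Step 1: splitting the columns in $T$.** By (13), every $\theta_j$ is positive and $\|x_T\|_1\ge m$. Hence $\|x_T\|\ge m^{1/2+\alpha/2}$ and $\rho_*\ge\alpha/2$.

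Enlarge $T$ by $\lceil m^{1-\alpha/2}\rceil$ null coordinates, each with $r_j^*=\sqrt{\eta_*}/2$. We may assume $\epsilon\le1/2$, so (13) still holds. Let $d=r^*-mx_T/\|x_T\|^2$, the projection of $r^*$ onto $x_T^\perp$. The $j$th unit vector has a projection of length $\theta_j$, so $|d_j|\le\theta_j\sqrt{\eta_*}\,m^{(1-\alpha)/2}$ on the original set. The added coordinates give $\|d\|\ge\frac12\sqrt{\eta_*}\,m^{1/2-\alpha/4}$. Thus, uniformly in $j\in T$,

$$|d_j|/\|d\|=o(\theta_j),\qquad\|d\|\le m^{1/2-\alpha/4}.$$

Put $y_0=A_Tx_T$, $g=A_Td/\|d\|$, and $F=T^c$. The vector $g\sim\mathcal N(0,I/m)$ is independent of $\mathcal F=(A_F,y_0,v)$. For $j\in T$,

$$a_j=\frac{x_j}{\|x_T\|^2}y_0+\frac{d_j}{\|d\|}g+(1-o(1))\theta_j\tilde a_j, \tag{14}$$

where $\tilde a_j\sim\mathcal N(0,I/m)$ is independent of $(\mathcal F,g)$.

**Step 2: a well-conditioned false fit.** Let $b=\alpha/6$. Fix $0<\kappa\le b/100$ so small that $\beta\triangleq\mathsf h/\lambda_*-\kappa\ge\rho_*+7\kappa$. Put

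$$\ell=\frac{\lambda_*m}{\log m},\qquad\Theta=m^{1/2+\rho_*},\qquad y'=y_0+v,\qquad R^2=\|x_T\|^2+m\sigma_g^2 .$$

Fix a null coordinate $i_0\in F$, and define the target $z=y'-m^{1/2-\kappa}g-\Theta a_{i_0}$. Its entries are i.i.d. centered Gaussians with standard deviation in $[m^{\rho_*},3m^{\rho_*}]$.

Apply Lemma 3 to the rescaled target with $F_0=F\setminus(S_0\cup\{i_0\})$. We get $w'$ such that $\xi_0=z-Aw'$ satisfies $\|\xi_0\|\le3\Theta m^{-\beta}\le3m^{1/2-7\kappa}$. All but $Cm^{1-b}$ nonzero entries of $w'$ exceed $m^{2b}$ in modulus.

Let $w$ be $w'$ with the entry $\Theta$ inserted at $i_0$. Put $\bar\mu=x_F+w$ and $S=\mathrm{supp}\,\bar\mu$. Then $m-|S|=(1+o(1))\ell$, and w.h.p.

$$\xi\triangleq y-A\bar\mu=m^{1/2-\kappa}g+\xi_0,\qquad\|\xi\|\le3m^{1/2-\kappa}.$$

Let $\ell'=\lceil\mathsf hm/((\beta+2\kappa)\log m)\rceil$, so that $\ell'/\ell$ tends to a limit below one. We claim that w.h.p. every $W\subset F\setminus\{i_0\}$ with $|W|\le m-\ell'-2$ and $\mathrm{dist}(z,V_W)\le3\Theta m^{-\beta}$ satisfies

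$$s_{\min}\big([A_W,\ y'/R,\ g]\big)\ge m^{-3\kappa}. \tag{15}$$

By monotonicity it suffices to treat $|W|=m-\ell'-2$. By (3), (15) fails with probability at most $m^{-3\kappa\ell'}e^{o(m)}$. Conditionally on this matrix, bounding the density of $a_{i_0}$ on $V_W^\perp$ shows that the distance condition has probability at most $m^{-\beta\ell'}e^{o(m)}$. There are $e^{\mathsf hm+o(m)}$ sets $W$, and $(\beta+3\kappa)/(\beta+2\kappa)>1$. A union bound proves the claim.

**Step 3: a local minimizer on the face $\gamma_T=0$.** We use the variational form and the reweighted $\ell_1$ majorization of [7]. Let

$$J(\mu,\gamma)=\|y-A\mu\|^2+\sum_{i\in F}\frac{\mu_i^2}{\gamma_i}+\log\det(I+A\Gamma A^\top),$$

with $0/0=0$. For each $\gamma$ on the face, the minimum over $\mu\in\mathbb R^F$ equals $\mathcal L(\gamma)$ and is attained only at the posterior mean. Minimize $J$ over $\gamma\in\mathbb R_+^F$ and $\mu$ in the convex body

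$$\mathcal C=\{x_F+tw+\Delta:\ |t-1|\le m^{-b},\ \Delta\in\mathbb R^{F\setminus\{i_0\}},\ \|\Delta\|\le m^{1/2+3\kappa}\}.$$

A minimizer $(\mu,\gamma)$ exists by lower semicontinuity and coercivity. Put $u=y-A\mu$. Optimality in $\gamma$ gives $|\mu_i|=\gamma_i\sqrt{q_i}$. Hence $\sqrt{q_i}|\mu_i|=p_i$, $\mu_i^2=\gamma_ip_i$, and $q_i\le\min(4,\mu_i^{-2})$.

For $\mu'\in\mathcal C$, choose $\gamma_i'=|\mu_i'|/\sqrt{q_i}$ and bound $\log\det$ by its tangent at $\gamma$. This shows that $\mu$ minimizes the convex function $\|y-A\mu'\|^2+2\sum_i\sqrt{q_i}|\mu_i'|$ on $\mathcal C$. Its derivative toward $\bar\mu$ is nonnegative, so

$$X\triangleq\|u\|^2+\sum_{i\notin S}p_i\le u^\top\xi+\zeta,\qquad\zeta\triangleq\sum_{i\in S}\sqrt{q_i}\,|\bar\mu_i-\mu_i|. \tag{16}$$

All but $Cm^{1-b}+k+\|\Delta\|^2m^{-2b}\le Cm^{1-b}$ indices in $S$ have $|\mu_i|\ge m^b$. Therefore $\sum_Sq_i\le Cm^{1-b}$. Since $|\bar\mu_i-\mu_i|\le2m^{-b}|\mu_i|+2|\Delta_i|$, we obtain

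$$\zeta\le Cm^{1-b/2+3\kappa}\le m^{1-40\kappa},\qquad X\le\|\xi\|^2+2\zeta\le Cm^{1-2\kappa}.$$

Let $H=\{i:\gamma_i\ge K\}$. It contains all but $Cm^{1-b}$ elements of $S$. By (4) and Lemma 1(c),

$$m-|S|-X\le\mathrm{tr}\,Q\le(m-|H|)_++o(\ell).$$

It follows that $\mathrm{tr}\,Q$ and $m-|H\cup S|$ both equal $(1+o(1))\ell$. So (15) applies to $W=(H\cup S)\setminus\{i_0\}$.

We have $\|\Delta_{W^c}\|^2\le KX$ and $u=(1-t)y'+t\xi-A\Delta$. Thus (15) gives

$$\max\big\{|1-t|R,\ \tfrac12m^{1/2-\kappa},\ \|\Delta\|\big\}\le Cm^{3\kappa}\big(\sqrt{KX}+m^{1/2-7\kappa}\big). \tag{17}$$

The right side is $o(m^{1/2+3\kappa})$, and $R\ge m^{1/2+3b}$. Hence $\mu$ is interior to $\mathcal C$, and by convexity it is the posterior mean of $\gamma$. Posterior means of nearby points of the face also lie in $\mathcal C$. So $\gamma$ is a local minimizer of $\mathcal L$ on the face.

In particular $|c_i|\le\sqrt{q_i}$ and $c_i\mu_i=p_i$ on $F$. This gives $c^\top w=m-\mathrm{tr}\,Q+O(X+k+\zeta)$. Also $y_0=Aw+\xi-v$, $\mu_{i_0}=t\Theta$, and $\|w\|\le Cm^{3\kappa}\Theta$ by (15). Altogether, for a deterministic sequence $\varepsilon_m\to0$,

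$$\begin{gathered}|\eta/\eta_*-1|\le\varepsilon_m,\qquad|y_0^\top u/m-1|\le\varepsilon_m,\qquad\|u\|\le Cm^{1/2-\kappa},\\ \Theta/2\le\|\mu-x\|\le Cm^{3\kappa}\Theta,\qquad\|(\mu-x)_{S_0\setminus T}\|\le m^{1/2+3\kappa}.\end{gathered} \tag{18}$$

The middle term of (17) gives $X\ge m^{1-9\kappa}$. Then (16) gives $m^{1/2-\kappa}g^\top u\ge X-\sqrt X\|\xi_0\|-\zeta\ge X/2$, so

$$g^\top u\ge m^{1/2-9\kappa}. \tag{19}$$

**Step 4: selecting the right local minimizer.** Let $\mathcal U$ be the set of all local minimizers on the face that satisfy (18). This set is determined by $\mathcal F$, so it is independent of $g$. For $\gamma\in\mathcal U$ define

$$\phi(\gamma)=g^\top u-\|d\|\,y_0^\top u/m.$$

By (19) and the bound on $\|d\|$, w.h.p. $\sup_{\mathcal U}\phi\ge1$. Condition on a value of $\mathcal F$ for which this event has probability above $3/4$. Such values occur w.h.p.

Enumerate a dense subset $\gamma^1,\gamma^2,\dots$ of $\mathcal U$, and let $\Phi_N=\max_{i\le N}\phi(\gamma^i)$. By the Gaussian Poincaré inequality, each $\phi(\gamma^i)$ and each $\Phi_N$ has standard deviation at most $Cm^{-\kappa}$. Every $\phi(\gamma^i)$ has negative mean. For large $N$, $\Pr(\Phi_N>1/2)>1/2$, so $\mathbb E\Phi_N>0$.

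Take the least $N$ with $\mathbb E\Phi_N\ge0$. Then $\Phi_N$ is the maximum of two variables with negative means and standard deviations at most $Cm^{-\kappa}$. Hence $0\le\mathbb E\Phi_N\le2Cm^{-\kappa}$. The point $\gamma$ attaining $\Phi_N$ therefore has $|\phi(\gamma)|\le m^{-\kappa/2}$ w.h.p. It depends only on $(\mathcal F,g)$.

**Step 5: restoring the columns in $T$.** By (14), (18) and a union bound, w.h.p. all $j\in T$ satisfy

$$r_j=a_j^\top u=\frac{y_0^\top u}{m}r_j^*+O(\theta_jm^{-\kappa/2})=r_j^*+o(\theta_j\sqrt{\eta_*}).$$

Since $0\preceq Q\preceq I$, the lower tail bound of [18] gives $\Pr(\tilde a_j^\top Q\tilde a_j\le(1-t)\eta)\le e^{-t^2m\eta/4}$. By Anderson's inequality [19], a shift cannot increase the Gaussian measure of a centered ellipsoid. Taking $t=1/\log m$ and using (14), we get $q_j\ge(1-o(1))\theta_j^2\eta_*$ for all $j\in T$ w.h.p.

By (13), $\partial_j\mathcal L=q_j-r_j^2>0$ for all $j\in T$, and this persists in a neighborhood of $\gamma$. For $\gamma'\ge0$ near $\gamma$, zeroing $\gamma'_T$ does not increase $\mathcal L$. Hence $\gamma$ is a local minimizer on the whole orthant. The remaining claims follow from (18) by letting $\kappa$ decrease to zero sufficiently slowly. □

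Theorem 2 is a converse to Theorem 1 with three qualifications. The inequalities are strict. The activation bound is imposed on each coordinate, whereas (7) is a weighted average. Finally, that bound carries the factors $\theta_j$, which tend to one when $\|x_T\|_\infty=o(\|x_T\|)$.

The law (2) fails strongly at these points. The largest entry of $x_T$ has modulus at least $m^\alpha/\sqrt{\eta_*}$, and $B=o(\eta)$. So (2) assigns probability at most $\exp(-m^{2\alpha})$ to pruning that entry, and yet it is pruned.

## 6. THE THRESHOLD FOR HETEROGENEOUS SIGNALS

### 6.1. The accurate fixed point

**Proposition 1** (Uniqueness and coordinate law). *Assume (A) and (B). There is a constant $c_0>0$ such that the following hold w.h.p.*

*(a) Every global maximizer of the evidence is accurate.*

*(b) If $\sigma_g\le c_0\sigma$, there is exactly one accurate fixed point.*

*(c) If $\sigma_g^2\le\sigma^2/(3\log n)$, that point follows (2) in the following sense:*

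$$s_i=(1+o(1))\eta,\qquad\frac{r_i}{s_i}=x_i+a_i^\top v+\epsilon_i,\qquad\frac{\sqrt B}{\eta}=\frac{\|v\|}{\sqrt m}+O(\sigma m^{-\alpha/2}).$$

*The $\epsilon_i$ have root mean square $O(\sigma m^{-\alpha/2})$ on each of $S_0$ and $S_0^c$.*

*Proof.* (a) The choice $\gamma_i=x_i^2$ gives $\mathcal L\le\|v\|^2+k+k\log(1+Cm^2)=O(m)$. At a saturated point, the arithmetic–geometric mean inequality gives $\mathcal L\ge m\log(1/\eta)\gg m$.

(b) An active coordinate has $\|a_i\|^2=c_i^2+a_i^\top(I-Q)a_i$. Summing and using (4) and (10), an accurate point has at most $C(k+m\sigma_g^2)$ active coordinates. If $c_0$ is small, the Gaussian restricted isometry property puts any two accurate points on a common support $U$ with $\|A_U^\top A_U-I\|\le1/7$. We show that the problem restricted to $\mathbb R_+^U$ has only one fixed point.

Its Hessian is $2(cc^\top)\circ M-M\circ M$, where $M=((A_U^\top A_U)^{-1}+\Gamma)^{-1}$ and $\circ$ is the entrywise product. The matrix $(I+\Gamma)^{1/2}M(I+\Gamma)^{1/2}$ has spectrum in $[6/7,8/7]$. So the correlation matrix $P$ of $M$ has spectrum in $[3/4,4/3]$, and $P\circ P\preceq\frac43I$ by the Schur product theorem. On the indices with $c_i^2=q_i$, the Hessian is congruent to $2DPD-P\circ P\succeq I/6$, where $D$ is a diagonal sign matrix.

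Consider projected gradient descent with a small constant step. Each fixed point attracts a neighborhood, because indices with $c_i^2<q_i$ are sent to zero and the others contract. Each orbit accumulates at a fixed point, because $\mathcal L$ is coercive with bounded Hessian. The basins thus partition the connected orthant into open sets, so there is only one.

(c) Minimize $\mathcal L$ over $\gamma$ supported in $S_0$. The result depends only on $(A_{S_0},v)$. W.h.p. every $A_{S_0\cup\{i\}}$ has Gram matrix within $Cm^{-\alpha/2}$ of the identity, and $\max_i|a_i^\top v|\le1$. Hence $s_i=1+O(m^{-\alpha/2})$ and $\eta=1-O(k/m)$.

With $f=x-\mu$, we have $A_{S_0}^\top Af=c_{S_0}-A_{S_0}^\top v$. So $\|f\|$ and $\|u-v\|$ are $O(\sqrt k)$, which gives the formula for $B$. For $i\notin S_0$, $c_i$ is conditionally $\mathcal N(0,B)$, so w.h.p. all such $i$ have $c_i^2\le0.9<q_i$. This point is therefore the accurate fixed point. Finally, $r_i/s_i=\mu_i+c_i/s_i$ gives

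$$\epsilon_i=[(A^\top A-I)f]_i+c_i(1/s_i-1).$$

The bound on $S_0$ follows from the Gram estimate, and the bound on $S_0^c$ from $\|A^\top Af\|\le C\sqrt k$. □

### 6.2. Onset of inaccurate fixed points

Define

$$\Lambda(x)\triangleq\max_{T\subset S_0}\ \frac{2\mathsf h\,\|x_T\|_1^2}{\sigma^2m^2\,\log\!\big(e+\|x_T\|^2/(\sigma^2m)\big)}.$$

**Theorem 3** (Sharp threshold). *Assume (A) and (B).*

*(a) If $\limsup\Lambda(x)<1$, then w.h.p. every fixed point is accurate. If also $\sigma_g\le c_0\sigma$, the fixed point is unique.*

*(b) If $\liminf\Lambda(x)>1$, then w.h.p. some nonglobal local maximizer prunes a set $T$ with $\|x_T\|^2\ge\sigma^2m^{1+\alpha}$.*

*Proof.* (a) Suppose a saturated point exists, with missed set $T$. By (6) and (7),

$$(1-o(1))m\le\|x_T\|_1(\sqrt\eta+C/\log m).$$

Write $\|x_T\|=m^{1/2+\rho_T}$. Then $\alpha/2-o(1)\le\rho_T\le1/2$ and $\rho\ge\rho_T-o(1)$. By (8), $\eta\le(\mathsf h+o(1))/(\rho_T\log m)$. Together these give $\Lambda\ge1-o(1)$, a contradiction. Uniqueness follows from Proposition 1(b).

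(b) Let $T$ attain the maximum. Then $\|x_T\|_1\ge m/C$, so $\|x_T\|^2\ge m^{1+\alpha}/C$, and in turn $\|x_T\|_1\ge m\sqrt{\log m}/C$.

Repeatedly delete any index with $x_j^2>\|x_T\|^2/\log m$. Each deletion multiplies $\|x_T\|$ by at most $1-1/(2\log m)$. The deleted $\ell_1$ mass is thus at most $2\|x\|\log m\le2m$, which is a vanishing fraction. The ratio defining $\Lambda$ stays above a constant $\Lambda_0>1$, and now $\theta_j\to1$ uniformly.

It suffices to argue along subsequences on which $\rho_T$ tends to some $\rho_0$. Put $r_j^*=m\,\mathrm{sign}(x_j)/\|x_T\|_1$. Then $(r_j^*)^2\log m\le\mathsf h/(\rho_0\Lambda_0)+o(1)$. Choose $\rho_*>\rho_0$ and $\lambda_*$ with $\mathsf h/(\rho_0\Lambda_0)<\lambda_*<\mathsf h/\rho_*$, and apply Theorem 2. The resulting point is not global, by Proposition 1(a). □

### 6.3. Two examples

**(i) The full range of $(\lambda,\rho)$.** Let $x$ have $\lfloor m^{1-\alpha}\rfloor$ nonzeros of equal modulus, with $\|x\|_1=\sigma m\sqrt{(\log m)/\lambda_0}$ for a constant $\lambda_0>0$. Then $\Lambda\to2\mathsf h/(\alpha\lambda_0)$. Suppose this limit exceeds one. By Theorem 1, every saturated fixed point lies within $o(1)$ of the region

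$$\lambda\ge\lambda_0,\qquad\rho\ge\alpha/2,\qquad\lambda\rho\le\mathsf h .$$

By Theorem 2, any finite list of interior points is realized w.h.p. by local maximizers of a single instance. So $\eta$ has no common deterministic equivalent, even among the saturated fixed points. Its leading-order value does not determine the error exponent either.

**(ii) Two large entries suffice.** Under (A), suppose $|x_1|$ and $|x_2|$ lie between $\sigma m\log m$ and $\sigma m^{C}$. Take $T=\{1,2\}$ and

$$r_j^*=\frac{m\,\theta_j\,\mathrm{sign}(x_j)}{\theta_1|x_1|+\theta_2|x_2|}.$$

The denominator equals $2|x_1x_2|/\|x_T\|\ge\sigma m\log m$. So Theorem 2 applies for every fixed $\rho_*\ge C$ and $\lambda_*<\mathsf h/\rho_*$. Even a two-sparse signal can therefore be pruned entirely, with an error of any sufficiently large polynomial order.

This covers the test signal $x_i=0.95^{\,i-1}$ of [1], truncated to $\lfloor\sqrt m\rfloor$ terms, with $\sigma_g=O(\sigma)$. If $\sigma\ge4(\log m)/m$, then (B) holds and $\Lambda\to0$, so w.h.p. all fixed points are accurate. If $m^{-C}\le\sigma\le0.9/(m\log m)$, then w.h.p. some local maximizer prunes the two largest entries.

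## 7. CONCLUSION

Under (A) and (B), the functional $\Lambda$ marks where inaccurate fixed points of SBL appear. Below one, and with small enough true noise, the fixed point is unique and follows the coordinate law of [1]. Above one, local maximizers realize every profile allowed by strict forms of the balance, activation, and entropy bounds. A Gaussian coordinate law in that range must therefore specify which fixed point it describes. We have not treated learned noise variance, sparsity proportional to $m$, or the critical case $\Lambda\to1$. Whether standard initializations reach the constructed maximizers also remains open.
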